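# A Sharp Mesh Threshold for Interior Point Sensitivities in Bang-Bang Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear-quadratic bang-bang control problems on a $d$-dimensional domain, approximated with piecewise constant controls on a mesh of size $h$ and a logarithmic barrier of weight $\mu$. We assume that the switching surface is regular and that the parameters move it with rank at least $r$. We prove that the interior point sensitivities converge to the exact ones, in measure with respect to the parameter, whenever $\mu\to0$ and $\mu/h^r\to\infty$. The exponent $r$ cannot be improved in general. For full rank $r=d$, quasi-uniform meshes, and a control-to-state map that is injective on measures, the condition is necessary and sufficient. Thus for $d\ge2$ the barrier layer may be far thinner than one cell. Our hypotheses on the state equation cover interior control of Poisson's equation in two and three dimensions.

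**AMS MSC 2020:** 90C51, 90C31, 49K40, 49M25

**Keywords:** interior point methods, parametric sensitivity, bang-bang control, discretization

## 1 Introduction

The subject of this paper is the family of optimal control problems

$$\min_u\ J(u;p)=\frac12\|Su-y_d(p)\|_Y^2+\int_\Omega fu\,dx\quad\text{s.t. } -1\le u\le1, \tag{1}$$

where $\Omega\subset\mathbb R^d$, $p\in\mathbb R^m$ is a parameter, and $S$ is, for instance, the solution operator of an elliptic equation. The optimal control typically jumps between its bounds across a surface $\Gamma$. Its derivative with respect to $p$ is then a measure on $\Gamma$.

A numerical method restricts $u$ to a mesh of size $h$, replaces the bounds by a barrier of weight $\mu$, and may add a Tikhonov term of weight $\alpha\ge0$. One more linear solve gives the sensitivities of the resulting problem. We ask when these approximate the sensitivities of (1).

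Griesse and Weiser [6] proved convergence of interior point sensitivities in function space for fixed $\alpha>0$. In their last experiment they also observed that the mesh changes the asymptotics once $\mu$ is very small. For bang-bang problems, the exact sensitivities were identified by Christof and Wachsmuth [3]. Regularization and discretization errors of the solutions themselves are studied in [16, 4].

For derivatives of discretized problems with moving discontinuities, the established remedy is to resolve the discontinuity. Stewart and Anitescu [14] obtain correct gradients for smoothed discontinuous differential equations when the step size is small compared with the smoothing width. Alternatively, the discontinuity is built into the discretization [10, 5]. For (1), the smoothing layer has width of order $\varepsilon=\alpha+\mu$, so the first rule would demand $\varepsilon\gg h$.

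We show that much less is needed, and we determine how much. The answer depends on an integer $r\le\min\{d,m\}$, the *rank* with which the parameters move $\Gamma$ (Definition 4.4). For example, the translations of a surface with nonvanishing Gaussian curvature have rank $d$. Under the hypotheses of Section 2, and at parameters where the switching surface is regular, we prove the following as $h,\varepsilon\to0$.

* If the rank is at least $r\ge1$ and $\varepsilon/h^r\to\infty$, the sensitivities converge in measure with respect to $p$, on arbitrary meshes (Theorem 4.6). For each $r$ there are problems which require this condition (Section 5.1).
* If the rank is positive, the meshes are quasi-uniform and $S$ is injective on measures, then convergence in measure on any parameter set of positive measure forces $\varepsilon/h^d\to\infty$ (Theorem 4.7).
* For the Poisson problem, $\varepsilon/h^d\to\infty$ is necessary and sufficient for convergence in probability on the regular desired states, under every Gaussian law with full support in $L_q$, $q>d$. No rank hypothesis is needed here (Corollary 5.1).

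In the full rank case, the layer therefore only has to be large in *volume* compared with one cell. Convergence at every single parameter can fail in this regime (Section 5.3). We do not prove rates.

When $\varepsilon\ll h$, the sensitivity is carried by the scattered cells on which the mean of the switching function happens to be almost zero. Counting them resembles counting lattice points near a randomly displaced surface [9, 8], and for $m=d$ full rank is the rotational curvature condition of Phong and Stein [12]. The additional difficulty here is that the surface is an unknown which reacts to the cells being counted.

We overcome this in two steps. First we prove equidistribution of these cells for *every* sufficiently small Lipschitz perturbation of the exact motion of $\Gamma$. This combines a transversality estimate of the kind used in [11] with compensated compactness [15]. Then a fixed point argument with a Lipschitz truncation, in the spirit of [1], shows that the discrete solution agrees with one such perturbation for most parameters.

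Section 2 fixes the setting, and Section 3 treats the exact sensitivities. The main results are proved in Section 4 and applied in Section 5. The letter $c$ stands for positive constants that do not depend on the discretization and may change from line to line.

## 2 Problem Setting

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $B$ be the closure of a bounded smooth domain containing $\overline\Omega$. We write $X$ for the Banach space of Lipschitz functions on $B$ and $M$ for the finite signed measures on $\overline\Omega$. Functions in $L_1(\Omega)$ are regarded as elements of $M$.

Let $Y$ be a Hilbert space and $a\in C(B;Y)$. We set

$$S\lambda=\int a\,d\lambda,\qquad (S^*y)(x)=\langle a(x),y\rangle\quad(x\in B),\qquad K=S^*S.$$

The kernel of $K$ is $k(x,x')=\langle a(x),a(x')\rangle$. Note that $S$ maps weak-$*$ convergent sequences to norm convergent ones, and that $S^*:Y\to C(B)$ is compact. The parameter ranges over an open set $P\subset\mathbb R^m$.

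**Assumption 2.1.**

(a) The function $k(\cdot,x')$ is Lipschitz on $B$, uniformly in $x'$. Its gradient $\nabla_xk$ exists and is continuous on $\{x\ne x'\}$.

(b) We have $y_d\in C^1(P;Y)$ and $f\in C(B)$, and $b:=S^*y_d-f$ belongs to $C^1(P;C^1(B))$.

By (a), $K:M\to X$ is bounded, and $K\lambda\in C^1(B)$ if $\lambda$ has no atoms. Problem (1) has a solution $u(p)$. The state $y(p)=Su(p)$ is unique, and hence so is the *switching function*

$$\varphi(p)=b(p)-Ku(p)=S^*(y_d(p)-y(p))-f .$$

An admissible control is optimal if and only if it equals the sign of its switching function almost everywhere on the set where that function is nonzero.

For each $n$, we partition $\Omega$ into finitely many measurable cells $T$ of positive measure and diameter at most $h_n$. Let $\Pi_n$ denote averaging over cells, so that $\|\Pi_nv-v\|_{L_\infty(\Omega)}\le h_n\|v\|_X$. We call the meshes *quasi-uniform* if $|T|\ge ch_n^d$ for all cells. This is assumed only where stated. Throughout,

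$$\mu_n>0,\qquad\alpha_n\ge0,\qquad\varepsilon_n:=\alpha_n+\mu_n\to0,\qquad h_n\to0 .$$

The state equation may be discretized as well. We model this by maps $a_n\in C(B;Y)$, which define $S_n$, $K_n$, $k_n$ and $b_n=S_n^*y_d-f$.

**Assumption 2.2.** We have $a_n\to a$ uniformly, $\|K_n-K\|_{M\to X}\to0$, and $b_n\to b$ in $C^1_{\rm loc}(P;X)$.

This holds trivially for $a_n=a$. Finite elements are considered in Section 5.2. Both assumptions are in force from now on.

The interior point approximation $u_n(p)$ is the unique minimizer, among piecewise constant controls, of

$$\frac12\|S_nu-y_d(p)\|_Y^2+\int_\Omega\Big(fu+\frac{\alpha_n}2u^2-\mu_n\ln(1-u^2)\Big)dx .$$

Let $s_n:\mathbb R\to(-1,1)$ be the inverse of $u\mapsto\alpha_nu+2\mu_nu/(1-u^2)$. Then $u_n$ is characterized by

$$u_n=s_n(\Pi_n\varphi_n),\qquad\varphi_n=b_n(p)-K_nu_n. \tag{2}$$

By the implicit function theorem, $u_n$, $\varphi_n$ and $y_n=S_nu_n$ are $C^1$ in $p$. We write $\psi_n=\partial_p\varphi_n$ and introduce the *layer measure*

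$$\nu_n(p)=s_n'(\Pi_n\varphi_n(p))\,dx\quad\text{on }\Omega .$$

Differentiating (2) gives

$$\partial_pu_n=(\Pi_n\psi_n)\nu_n,\qquad\psi_n=b_n'-K_n\partial_pu_n=S_n^*(y_d'-\partial_py_n). \tag{3}$$

Consequently,

$$\int|\Pi_n\psi_n|^2d\nu_n=\langle y_d'-\partial_py_n,\partial_py_n\rangle_{Y^m},\qquad\text{and so}\quad\|\partial_py_n\|_{Y^m}\le\|y_d'\|_{Y^m}. \tag{4}$$

In particular, the $\psi_n(p)$ lie in a compact subset of $C(B)^m$ as long as $p$ stays in a compact subset of $P$.

**Lemma 2.3.** *The function $s_n'$ is even, decreases in $|t|$, and has integral $2$. Moreover,*

$$0<s_n'(t)\le\min\{1/\varepsilon_n,\ 8\varepsilon_n/t^2\},\qquad|s_n(t)-\operatorname{sign}t|\le8\varepsilon_n/|t|. \tag{5}$$

*For $R\ge12$, write $s_n'=w_n+\bar w_n$, where $w_n$ is the restriction of $s_n'$ to $\{s_n'\ge1/(R^2\varepsilon_n)\}$. Then*

$$\operatorname{supp}w_n\subset[-3R\varepsilon_n,3R\varepsilon_n],\qquad\int\bar w_n\,dt\le12/R. \tag{6}$$

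*Proof.* With $u=s_n(t)$ we have $1/s_n'(t)=\alpha_n+2\mu_n(1+u^2)/(1-u^2)^2$. This is at least $\varepsilon_n$ and increases in $|u|$. If $|t|\ge2\varepsilon_n$, then $2\mu_n/(1-u^2)\ge|t|/2$, so $1/s_n'(t)\ge t^2/(8\mu_n)$. This proves the first estimate in (5), from which the support bound follows. The other claims follow by integration. $\square$

## 3 Parametric Sensitivity Analysis

We first derive the sensitivities of (1). The formula is a special case of the theory in [3]. We include a proof because its ingredients are needed again in Section 4.

We say that $\lambda_n\to\lambda$ *without concentration* if the convergence is weak-$*$ in $M$ and

$$\lim_{t\to0}\ \limsup_{n\to\infty}\ \sup_x\,|\lambda_n|(\{x':|x'-x|<t\})=0 .$$

For example, suppose nonnegative measures $\nu_n$ converge weak-$*$ to a measure $\sigma$ without atoms, and $g_n\to g\in C(\overline\Omega)$ uniformly. Then $g_n\nu_n\to g\sigma$ without concentration.

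**Lemma 3.1.** *If $\lambda_n\to\lambda$ without concentration, then $K\lambda_n$ and $K_n\lambda_n$ converge to $K\lambda$ in $X$.*

*Proof.* An integral operator with continuous kernel maps weak-$*$ convergent sequences to uniformly convergent ones. This applies to $k$. For every $t>0$, the kernel $\nabla_xk$ is the sum of a continuous kernel and a kernel supported in $\{|x-x'|<t\}$ whose bound is independent of $t$. The contribution of the second kernel vanishes as $n\to\infty$ and then $t\to0$. The claim for $K_n$ follows from Assumption 2.2. $\square$

**Definition 3.2.** Let $\Gamma(p)=\{x\in\overline\Omega:\varphi(p)(x)=0\}$. The parameter $p$ is *regular* if $\nabla\varphi(p)\ne0$ on $\Gamma(p)$ and

$$\mathcal H^{d-1}(\Gamma(p)\cap\partial\Omega)=0<\mathcal H^{d-1}(\Gamma(p)).$$

In this case we set

$$\sigma(p)=\frac{2}{|\nabla\varphi(p)|}\,\mathcal H^{d-1}|_{\Gamma(p)} .$$

For $d\ge2$, this measure has no atoms. The case $d=1$ is needed only for an example. In that case we additionally assume that $\nabla_xk$ is continuous everywhere. Then Lemma 3.1 holds for all weak-$*$ convergent sequences, $K$ maps $M$ into $C^1(B)$, and "without concentration" is to be read as "weak-$*$".

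At a regular parameter,

$$|\{x\in\Omega:|\varphi(x)|\le t\}|\le ct\quad\text{for all }t>0, \tag{7}$$

so $u=\operatorname{sign}\varphi$ is the unique optimal control.

**Lemma 3.3.** *Let $p$ be regular.*

*(a) If $\phi_n\to\varphi$ in $X$ and $\|\tilde\phi_n-\phi_n\|_{L_\infty(\Omega)}=o(\varepsilon_n)$, then $s_n'(\tilde\phi_n)\,dx\to\sigma$ weak-$*$.*

*(b) Let $\rho_n\to0$ with $\rho_n>0$, and let $v_n\to v\in C(\overline\Omega)$ uniformly on $\Omega$. Suppose that either $\hat u_n=s_n(\varphi+\rho_nv_n)$ with $\varepsilon_n\le\rho_n^2$, or $|\hat u_n|\le1$ and $\hat u_n=\operatorname{sign}(\varphi+\rho_nv_n)$ wherever the argument is nonzero. Then $(\hat u_n-u)/\rho_n\to v\sigma$ without concentration.*

*Proof.* (a) By (5), the mass outside any fixed neighborhood of $\Gamma$ tends to zero. Using a partition of unity, we may therefore test with a continuous $g$ supported in a small box on which, say, $\partial_1\varphi\ne0$.

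Let $\delta_n=\|\tilde\phi_n-\phi_n\|_{L_\infty}$. Then $s_n'(\tilde\phi_n)$ lies between the values at $t=\phi_n$ of the functions $s_n'(|t|+\delta_n)$ and $s_n'((|t|-\delta_n)_+)$. Both concentrate at $t=0$ and have integral $2+O(\delta_n/\varepsilon_n)$.

On every line parallel to the first axis, $\phi_n$ is strictly monotone in the box, and its slope converges uniformly to $\partial_1\varphi$. Substituting $t=\phi_n$ shows that the line integrals of $1_\Omega\,g\,s_n'(\tilde\phi_n)$ are bounded. They converge to the value of $2\cdot1_\Omega\,g/|\partial_1\varphi|$ at the zero of $\varphi$, unless that zero lies on $\partial\Omega$. The exceptional lines form a null set, and integration over the lines proves (a).

(b) Let $\Lambda>0$ bound all $|v_n|$. By (5) and (7),

$$\int_{\{|\varphi|>2\Lambda\rho_n\}}|\hat u_n-u|\,dx\le c\rho_n^2|\ln\rho_n|=o(\rho_n).$$

On the remaining strip, the density of $(\hat u_n-u)/\rho_n$ is bounded by $2/\rho_n$, which excludes concentration. To find the limit, substitute $t=\varphi/\rho_n$ on the lines used in (a). Then apply dominated convergence together with $\int(\operatorname{sign}(t+v)-\operatorname{sign}t)\,dt=2v$. $\square$

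At a regular parameter we define

$$Av=v+K(v\sigma).$$

Since $k$ is a positive semidefinite kernel, $A$ is coercive on $L_2(\sigma)$. Solving $Av=g$ there and extending by $v=g-K(v\sigma)$ shows that $A$ is an isomorphism of each of $C(B)$, $X$ and $C^1(B)$. By Lemma 3.1 and the Arzelà–Ascoli theorem, $v\mapsto K(v\sigma)$ is compact on $X$.

**Theorem 3.4.** *At a regular parameter $p$, the maps $\varphi:P\to X$ and $y:P\to Y$ are differentiable, and $u$ is weak-$*$ differentiable in $M$. The derivatives are*

$$\psi:=\partial_p\varphi=A^{-1}b'(p)\in C^1(B)^m,\qquad\partial_pu=\psi\sigma,\qquad\partial_py=S(\psi\sigma).$$

*On the set of regular parameters, $\varphi$ and $\psi$ are continuous in the $C^1$ norm, and $\sigma$ is weak-$*$ continuous.*

*Proof.* Let $p_n=p+\rho_n\theta_n$ with $\rho_n\searrow0$ and $\theta_n\to\theta$. Optimality gives $\int(\varphi(p_n)-\varphi(p))(u(p_n)-u(p))\ge0$, hence

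$$\|y(p_n)-y(p)\|\le\|y_d(p_n)-y_d(p)\|. \tag{8}$$

Thus $v_n=(\varphi(p_n)-\varphi(p))/\rho_n$ is relatively compact in $C(B)$. Along a subsequence with $v_n\to v$, Lemma 3.3(b) gives $(u(p_n)-u(p))/\rho_n\to v\sigma$. By Lemma 3.1, $v_n\to b'(p)\theta-K(v\sigma)$ in $X$. Therefore $v=\theta\cdot\psi$, which proves the formulas.

Now let $p_n\to p$ be regular. By (8), $\varphi(p_n)\to\varphi(p)$ uniformly. Hence $u(p_n)\to u(p)$ in $L_1$, and so $\varphi(p_n)\to\varphi(p)$ in $C^1(B)$. Representing the surface measures over the lines in the proof of Lemma 3.3 gives $\sigma(p_n)\to\sigma(p)$. Lemma 3.1 and the Arzelà–Ascoli theorem then show that $A(p_n)\to A(p)$ in operator norm on $X$. Hence $\psi(p_n)\to\psi(p)$. $\square$

## 4 Convergence of Solutions and Parametric Sensitivities

The solutions converge without any relation between $h_n$ and $\varepsilon_n$.

**Lemma 4.1.** *At a regular parameter, $y_n\to y$ in $Y$, $u_n\to u$ in $L_1$, and $\varphi_n\to\varphi$ in $X$.*

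*Proof.* Put $\hat\varphi_n=S_n^*(y_d-y)-f$ and $\hat u_n=s_n(\Pi_n\hat\varphi_n)$. Then $\hat\varphi_n\to\varphi$ uniformly and $\hat u_n\to u$ in $L_1$. Since $s_n$ is increasing,

$$\langle y-y_n,\ y_n-S_n\hat u_n\rangle=\int_\Omega(\Pi_n\varphi_n-\Pi_n\hat\varphi_n)(u_n-\hat u_n)\,dx\ge0 .$$

It follows that

$$\|y_n-y\|\le\|S_n\hat u_n-Su\|\to0. \tag{9}$$

Thus $\varphi_n\to\varphi$ uniformly. By (2), $u_n\to u$ in $L_1$, and then $\varphi_n\to\varphi$ in $X$. $\square$

We say that *the sensitivities converge at $p$* if

$$\partial_pu_n\to\partial_pu\ \text{ weak-}*\text{ in }M^m,\qquad\partial_py_n\to\partial_py\ \text{ in }Y^m,\qquad\psi_n\to\psi\ \text{ in }X^m .$$

They *converge in measure on* a measurable set $C\subset P$ if every subsequence has a further subsequence along which they converge almost everywhere on $C$. For compact $C$, this and (4) imply $\partial_py_n\to\partial_py$ in $L_q(C;Y^m)$ for all $q<\infty$.

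The next lemma reduces our question to the layer measures.

**Lemma 4.2.** *Let $p$ be regular.*

*(a) If $\nu_n\to\sigma$ weak-$*$, then the sensitivities converge at $p$.*

*(b) Suppose that $S$ is injective on $M$ and $\psi$ has no zero on $\Gamma$. If $\partial_py_n\to\partial_py$, then $\nu_n\to\sigma$ weak-$*$.*

*Proof.* (a) Let $\hat\psi$ be a cluster point of $\psi_n$ in $C(B)^m$. Along the corresponding subsequence, $\partial_pu_n\to\hat\psi\sigma$ without concentration. By (3) and Lemma 3.1, $\psi_n\to b'-K(\hat\psi\sigma)$ in $X^m$. Hence $\hat\psi=\psi$, and all three convergences follow.

(b) By (3), $\psi_n\to\psi$ uniformly. Since $|\psi|\ge c$ near $\Gamma$, identity (4) bounds the mass of $\nu_n$ there. The mass outside any neighborhood of $\Gamma$ tends to zero by (5) and Lemma 4.1. So $(\nu_n)$ is bounded, and each cluster point $\nu$ is supported on $\Gamma$. By (3), $S(\psi\nu)=S(\psi\sigma)$. Thus $\psi\nu=\psi\sigma$, and $\nu=\sigma$. $\square$

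This settles the case in which the mesh resolves the layer.

**Theorem 4.3.** *If $\varepsilon_n/h_n\to\infty$, then $\nu_n\to\sigma$ and the sensitivities converge at every regular parameter.*

*Proof.* By Lemma 4.1, we may apply Lemma 3.3(a) with $\phi_n=\varphi_n$ and $\tilde\phi_n=\Pi_n\varphi_n$. Then use Lemma 4.2(a). $\square$

Below the mesh size, the geometry of the parameter dependence matters. The normal velocity of $\Gamma$ under a change of $p_j$ is $-\psi_j/|\nabla\varphi|$. We measure how the ratios of these velocities vary along $\Gamma$.

**Definition 4.4.** Let $r\ge1$. A parameter has *rank at least $r$* if it is regular and, for every $x\in\Gamma$, we have $\psi(x)\ne0$ and

$$\dim\operatorname{span}\big(\{\psi(x)\}\cup\{D\psi(x)\tau:\ \tau\perp\nabla\varphi(x)\}\big)\ge r .$$

By Theorem 3.4, this condition is relatively open in the set of regular parameters. Rank $d$ means that $x\mapsto[\psi_1(x):\dots:\psi_m(x)]$ is an immersion of $\Gamma$ into projective space. If $\varphi(p)(x)=\phi(x-p)$, then rank at least $r$ means that $\Gamma$ has at least $r-1$ nonzero principal curvatures at each point.

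Let $Q_t$ be the closed ball of radius $t$ about the origin of $\mathbb R^m$. For $\kappa>0$ put

$$\mathcal C_\kappa=\{z:Q_3\to X:\ \|z(\theta)\|_X\le1,\ \ \|z(\theta)-z(\theta')\|_X\le\kappa|\theta-\theta'|\}.$$

For $z\in\mathcal C_\kappa$, the difference quotients in $\theta$ are equicontinuous on $B$. Rademacher's theorem, applied at a countable dense set of points $x$, therefore shows that $z$ is almost everywhere differentiable as a map into $C(B)$. Its derivatives in unit directions have $X$-norm at most $\kappa$.

The following lemma is the core of the paper. The perturbations $z_n$ in it may depend on the mesh in any way.

**Lemma 4.5.** *Let $p$ have rank at least $r\ge2$, and let $\varepsilon_n/h_n^r\to\infty$. There is $\kappa>0$ with the following property. Let $\rho_n>0$ satisfy $\rho_n\to0$ and $h_n+\varepsilon_n\le\rho_n^2$, let $z_n\in\mathcal C_\kappa$, and set*

$$v_n(\theta)=\theta\cdot\psi+z_n(\theta),\qquad\Phi_n(\theta)=\varphi+\rho_nv_n(\theta),\qquad\hat\nu_n(\theta)=s_n'(\Pi_n\Phi_n(\theta))\,dx .$$

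*Then for every $g\in C(\overline\Omega)$,*

$$\int_{Q_2}\Big|\int g\,d\hat\nu_n(\theta)-\int g\,d\sigma\Big|\,d\theta\to0. \tag{10}$$

*Proof.* We drop the index from $h,\varepsilon,\rho$ and take $n$ large. Write $\Psi_n=\nabla_\theta v_n$, so that $\|\Psi_n-\psi\|_{X^m}\le c\kappa$. Let $\tilde\Phi_n$ equal $\Pi_n\Phi_n$ on $\Omega$ and $\Phi_n$ on $B\setminus\Omega$. For a suitable constant $\Lambda$,

$$\|v_n\|_X\le\Lambda,\qquad|\tilde\Phi_n-\varphi|\le\Lambda\rho,\qquad|\tilde\Phi_n-\Phi_n|+|\rho^{-1}\nabla_\theta\tilde\Phi_n-\Psi_n|\le ch. \tag{11}$$

**Step 1: Localization.** Fix $x_0\in\Gamma$ and put $\psi^0=\psi(x_0)$. By the rank condition, there is a $C^1$ chart

$$x=\chi(t,\xi,\eta),\qquad t=\varphi(x),\quad\xi\in\mathbb R^{r-1},\quad\eta\in\mathbb R^{d-r},$$

defined on a product of balls, with $\chi(0)=x_0$, such that $\psi^0$ and the columns of $G=\partial_\xi(\psi\circ\chi)(0)$ are linearly independent.

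Let $\delta>0$ be small, depending only on $\psi^0$ and $G$. After shrinking the chart and $\kappa$, we have for almost all $\theta$, and for all $x=\chi(t,\xi,\eta)$ and $x'=\chi(t',\xi',\eta)$,

$$|\Psi_n(x)-\psi^0|\le\delta,\qquad|\Psi_n(x')-\Psi_n(x)-G(\xi'-\xi)|\le\delta|\xi'-\xi|+c|t'-t|. \tag{12}$$

Finitely many such charts cover $\Gamma$, and this fixes $\kappa$.

By (5), (7) and (11), the set $\{|\varphi|>2\Lambda\rho\}$ carries mass at most $c\varepsilon/\rho\to0$, uniformly in $\theta$. It therefore suffices to prove (10) for $g$ compactly supported in one chart, with integration restricted to $|t|\le2\Lambda\rho$.

We may also drop the restriction of the two measures to $\Omega$. Indeed, they are nonnegative, and $1_\Omega g$ can be enclosed between continuous functions whose surface integrals are arbitrarily close.

**Step 2: Reduction to a slice.** By (11) and (12), $\tilde\Phi_n(\theta,x)$ increases at a rate of at least $c\rho$ as $\theta$ moves in the direction $\psi^0$. Hence every nonnegative $w$ satisfies

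$$\int_{Q_3}w(\tilde\Phi_n(\theta,x))\,d\theta\le\frac c\rho\int_{\mathbb R}w. \tag{13}$$

Let $g_\chi$ be $g\circ\chi$ multiplied by the Jacobian of $\chi$. The two integrals to be compared are

$$\iiint_{|t|\le2\Lambda\rho}g_\chi(t,\xi,\eta)\,s_n'(\tilde\Phi_n)\,dt\,d\xi\,d\eta\qquad\text{and}\qquad2\iint g_\chi(0,\xi,\eta)\,d\xi\,d\eta .$$

Fix $R\ge12$ and put $\hat w_n=w_n/\int w_n$. This is a probability density bounded by $1/\varepsilon$, and $\int|s_n'-2\hat w_n|\le24/R$. By (13), replacing $s_n'$ by $2\hat w_n$ costs at most $c/R$ in $L_1(Q_3)$. Replacing $g_\chi(t,\cdot)$ by $g_\chi(0,\cdot)$ costs $o(1)$.

Now fix $\eta$ as well, and define

$$N_n(\theta,\xi)=\int_{-2\Lambda\rho}^{2\Lambda\rho}\hat w_n\big(\tilde\Phi_n(\theta,\chi(t,\xi,\eta))\big)\,dt,\qquad F_n(\theta,\xi)=g_\chi(0,\xi,\eta)\,(N_n(\theta,\xi)-1).$$

By (13), $\int_{Q_3}N_n\,d\theta\le c$. Choose a smooth $\zeta\ge0$, supported in the interior of $Q_3$ and equal to $1$ on $Q_2$. By dominated convergence in $\eta$, and since $R$ is arbitrary, it remains to prove

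$$\int\zeta(\theta)\Big|\int F_n(\theta,\xi)\,d\xi\Big|^2d\theta\to0. \tag{14}$$

From here on, constants may depend on $R$.

**Step 3: A bound for pairs.** We claim that

$$\int_{Q_3}N_n(\theta,\xi)N_n(\theta,\xi')\,d\theta\le c+E_n(\xi-\xi'),\qquad E_n\ge0,\quad\|E_n\|_{L_1(\mathbb R^{r-1})}\to0. \tag{15}$$

Put $e=h+\varepsilon$ and $l=|\xi-\xi'|$, and let $x,x'$ be as in (12). Suppose that $\hat w_n(\tilde\Phi_n(\theta,x))\,\hat w_n(\tilde\Phi_n(\theta,x'))\ne0$ for some $\theta$. Then (6) and (11) give $|t-t'|\le ce+c\rho|x-x'|$, and hence

$$|t-t'|\le c(e+\rho l). \tag{16}$$

Let $C_1$ be a large constant, and first assume $l\ge C_1e$. Consider the Lipschitz map

$$\theta\mapsto\Big(\frac{\tilde\Phi_n(\theta,x)}{\rho},\ \frac{\tilde\Phi_n(\theta,x')-\tilde\Phi_n(\theta,x)}{\rho l}\Big)\in\mathbb R^2 .$$

By (11), (12) and (16), the gradients of its two components lie within $2\delta$ of the constant vectors $\psi^0$ and $G(\xi'-\xi)/l$. These vectors are linearly independent, uniformly in $\xi,\xi'$. Since $\delta$ is small, the map is injective with uniformly Lipschitz inverse on each plane parallel to their span. By Fubini's theorem, the image of Lebesgue measure on $Q_3$ has bounded density. Thus

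$$\int_{Q_3}\hat w_n(\tilde\Phi_n(\theta,x))\,\hat w_n(\tilde\Phi_n(\theta,x'))\,d\theta\le\frac c{\rho^2l}.$$

The pairs $(t,t')$ with $|t|\le2\Lambda\rho$ that satisfy (16) have area at most $c\rho(e+\rho l)$. So the left side of (15) is at most $c+ce/(\rho l)$.

If $l<C_1e$, we bound one factor by $1/\varepsilon$ and apply (13) to the other. Together with (16), this bounds the left side of (15) by $ce/\varepsilon$. Since $l$ is bounded and $r\ge2$, we obtain (15) with

$$\|E_n\|_{L_1}\le c\,\frac{e^r}{\varepsilon}+c\,\frac e\rho\,|\ln e|\to0 .$$

This is the only place where $\varepsilon/h^r\to\infty$ is used.

**Step 4: A cancellation identity.** Let $W_n$ be the distribution function of $\hat w_n$. We abbreviate the values of $v_n$ and $\Psi_n$ at $\chi(0,\xi,\eta)$ by $v_n(\xi)$ and $\Psi_n(\xi)$, and we suppress $\theta$. Set

$$V_n(\xi)=\frac1\rho\int_{-2\Lambda\rho}^{2\Lambda\rho}W_n\big(\tilde\Phi_n(\chi(t,\xi,\eta))\big)\,dt-2\Lambda-v_n(\xi).$$

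On the interval of integration, $\tilde\Phi_n=t+\rho v_n(\xi)+O(\rho^2)$. The integrand therefore passes from $0$ to $1$ within distance $O(\rho^2)$ of $t=-\rho v_n(\xi)$. Using also (11), we obtain

$$V_n=O(\rho),\qquad\nabla_\theta V_n=(N_n-1)\Psi_n+O(\rho N_n). \tag{17}$$

The chain rule applies here because $W_n$ is Lipschitz and piecewise $C^1$, and the level sets of $\tilde\Phi_n(\cdot,x)$ are null sets.

Any two Lipschitz functions $V,V'$ of $\theta$ satisfy

$$\int\zeta\,\nabla V\wedge\nabla V'\,d\theta=-\int V\,\nabla\zeta\wedge\nabla V'\,d\theta .$$

Take $V=V_n(\xi)$ and $V'=V_n(\xi')$. The right side is $O(\rho)$ by (17) and the bound on $\int N_n\,d\theta$. From (15) and (17) we conclude

$$\Big|\int\zeta\,\big(\Psi_n(\xi)\wedge\Psi_n(\xi')\big)F_n(\xi)F_n(\xi')\,d\theta\Big|\le c\rho\,\big(1+E_n(\xi-\xi')\big). \tag{18}$$

**Step 5: The fluctuations vanish.** Let $\hat F_n$ be the Fourier transform in $\xi$, and set

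$$\Sigma_n(\omega)=\int\zeta\,|\hat F_n(\theta,\omega)|^2\,d\theta .$$

By (15), $\int\zeta\|F_n\|_{L_1}^2d\theta\le c$. The $F_n$ have a common compact support, so the $\Sigma_n$ are uniformly bounded and uniformly Lipschitz. Let $\Sigma\ge0$ be the locally uniform limit of a subsequence. To prove (14), it suffices to show $\Sigma=0$.

Let $\gamma$ be a smooth even probability density on $\mathbb R^{r-1}$, supported in $\{1/2\le|\xi|\le1\}$. Write $\gamma_\beta$ for its rescaling to radius $\beta$, and put $F_n^\beta=\gamma_\beta*F_n$. By (15),

$$\int\zeta\,\|F_n^\beta\|_{L_2}^2\,d\theta\le c+c_\beta\|E_n\|_{L_1},$$

with $c$ independent of $\beta$. Plancherel's theorem gives $\int\Sigma(\omega)\hat\gamma(\beta\omega)^2d\omega\le c$. Letting $\beta\to0$, we find that $\Sigma$ is integrable.

For small $\ell>0$, define

$$H_n(\xi,\xi')=\gamma_\ell(\xi-\xi')\,\frac{\big\langle\Psi_n(\xi)\wedge\Psi_n(\xi'),\ \psi^0\wedge G(\xi'-\xi)\big\rangle}{|\xi-\xi'|^2}.$$

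We have $\Psi_n(\xi)\wedge\Psi_n(\xi')=\Psi_n(\xi)\wedge(\Psi_n(\xi')-\Psi_n(\xi))$. Thus (12) and the smallness of $\delta$ imply

$$c_1\gamma_\ell(\xi-\xi')\le H_n(\xi,\xi')\le c_2\gamma_\ell(\xi-\xi'), \tag{19}$$

with $c_1,c_2>0$ independent of $\ell$, $n$ and $\theta$. By (18),

$$\int\zeta\iint H_n(\xi,\xi')F_n(\xi)F_n(\xi')\,d\xi\,d\xi'\,d\theta\to0 .$$

The kernel $H_n$ is Lipschitz in $(\xi,\xi')$, with a constant $c_\ell$ independent of $n$ and $\theta$. Replacing $F_n$ by $F_n^\beta$ therefore changes the last expression by at most $c_\ell\beta$. On the other hand, (19) and the identity $2ss'=s^2+s'^2-(s-s')^2$ give

$$\iint H_nF_n^\beta(\xi)F_n^\beta(\xi')\ \ge\ c_1\|F_n^\beta\|_{L_2}^2-\frac{c_2}2\iint\gamma_\ell(\xi-\xi')\,|F_n^\beta(\xi)-F_n^\beta(\xi')|^2 .$$

Here $\ell$ and $\beta$ are so small that all relevant points lie in the chart. Integrate against $\zeta$, apply Plancherel's theorem, and let first $n\to\infty$ and then $\beta\to0$. The result is

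$$c_1\int\Sigma\,d\omega\le c_2\int\Sigma(\omega)\,\big(1-\hat\gamma(\ell\omega)\big)\,d\omega .$$

As $\ell\to0$, the right side tends to zero by dominated convergence. Since $\Sigma$ is continuous and nonnegative, $\Sigma=0$. $\square$

We do not know that the discrete solution has the form required in Lemma 4.5. A small Lipschitz constant for its error is close to what we want to prove. We therefore build this property into a modified equation, and then show that the modification is rarely active.

**Theorem 4.6.** *Let $C\subset P$ be a measurable set of parameters of rank at least $r\ge1$. If*

$$\frac{\alpha_n+\mu_n}{h_n^{\,r}}\to\infty,$$

*then $\nu_n\to\sigma$ in measure on $C$, and the sensitivities converge in measure on $C$.*

*Proof.* The case $r=1$ follows from Theorem 4.3, so let $r\ge2$. We fix a metric $\operatorname{dist}$ for weak-$*$ convergence of nonnegative measures on $\overline\Omega$. By Lemma 4.2(a), it suffices to prove the claim about $\nu_n$.

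In Steps 1 and 2 we fix $p_0\in C$. The symbols $u,\varphi,\psi,\sigma,A$ refer to $p_0$, and $\kappa$ is the constant from Lemma 4.5. Let $\rho_n\to0$ be any positive sequence with

$$h_n+\varepsilon_n+\|K_n-K\|_{M\to X}+\|b_n(p_0)-b(p_0)\|_X\le\rho_n^2. \tag{20}$$

**Step 1: A truncated fixed point problem.** For $z\in\mathcal C_\kappa$ put $v=\theta\cdot\psi+z$ and $\Phi=\varphi+\rho_nv$. For $\theta\in Q_2$ define

$$U_n[z](\theta)=z(\theta)+\rho_n^{-1}A^{-1}\Big(b_n(p_0+\rho_n\theta)-K_ns_n(\Pi_n\Phi(\theta))-\Phi(\theta)\Big).$$

By uniqueness of the solution of (2),

$$U_n[z](\theta)=z(\theta)\quad\Longrightarrow\quad\Phi(\theta)=\varphi_n(p_0+\rho_n\theta). \tag{21}$$

Using $\varphi=b(p_0)-Ku$ and $A\psi=b'(p_0)$, we compute

$$\begin{aligned}AU_n[z]={}&\Big(\frac{b_n(p_0+\rho_n\theta)-b(p_0)}{\rho_n}-b'(p_0)\theta\Big)-\frac{(K_n-K)u}{\rho_n}\\&-\Big(K_n\frac{s_n(\Pi_n\Phi)-u}{\rho_n}-K(v\sigma)\Big).\end{aligned} \tag{22}$$

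The first two terms tend to zero in $X$, uniformly in $\theta$, by (20) and Assumption 2.2.

For the third term, take arbitrary sequences of $z$ and $\theta$. Along a subsequence, the corresponding $v$ converge uniformly, and $(\Pi_n\Phi-\varphi)/\rho_n$ has the same limit. Lemmas 3.3(b) and 3.1 show that the third term tends to zero along this subsequence. Hence

$$\sup_{z\in\mathcal C_\kappa}\ \sup_{\theta\in Q_2}\|U_n[z](\theta)\|_X\to0. \tag{23}$$

Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $Q_1$ and supported in the interior of $Q_2$. Let $\mathcal T$ be the truncation operator of Lemma A.1. By (23), for large $n$ the map

$$z\mapsto\mathcal T(\zeta U_n[z])|_{Q_3}$$

sends the closed convex set $\mathcal C_\kappa\subset C(Q_3;X)$ continuously into itself.

For fixed $n$, all values in (22) lie in one compact subset of $X$. This is because $\Pi_n$ has finite rank and $v\mapsto K(v\sigma)$ is compact. Closed convex hulls of compact sets are compact, so the image of the map is relatively compact by the Arzelà–Ascoli theorem. Schauder's theorem gives a fixed point $z_n\in\mathcal C_\kappa$.

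**Step 2: The truncation is rarely active.** We use the notation of Lemma 4.5 for these $z_n$. Formula (22) depends on $z$ only as a $C(B)$-valued map. Hence $U_n[z_n]$ is Lipschitz and almost everywhere differentiable in $X$, with

$$A\nabla_\theta U_n[z_n]=b_n'(p_0+\rho_n\theta)-b'(p_0)-\Big(K_n\big((\Pi_n\Psi_n)\hat\nu_n\big)-K(\Psi_n\sigma)\Big). \tag{24}$$

By Lemma 4.5, every subsequence has a further subsequence along which $\hat\nu_n(\theta)\to\sigma$ for almost all $\theta\in Q_2$. For almost all $\theta$, the sequence $\Psi_n(\theta)$ is bounded in $X^m$ and hence relatively compact in $C(B)^m$. By Lemma 3.1, (24) then tends to zero almost everywhere.

The norm of (24) is at most $c(1+\hat\nu_n(\theta)(\Omega))$, and this majorant converges in $L_1(Q_2)$ by (10). The generalized dominated convergence theorem and (23) yield

$$\int_{\mathbb R^m}\|\nabla_\theta(\zeta U_n[z_n])\|\,d\theta\to0 .$$

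By Lemma A.1, $z_n=U_n[z_n]$ on $Q_1$ outside a set whose measure tends to zero. By (21), $\nu_n(p_0+\rho_n\theta)=\hat\nu_n(\theta)$ outside the same set. Using (10) again, we find

$$\nu_n(p_0+\rho_n\theta)\to\sigma(p_0)\quad\text{in measure on }Q_1. \tag{25}$$

**Step 3: Covering.** For every $p_0\in C$ and $\delta>0$, we claim that

$$\lim_{\rho\to0}\ \limsup_{n\to\infty}\ \frac{|\{p\in p_0+Q_\rho:\ \operatorname{dist}(\nu_n(p),\sigma(p_0))>\delta\}|}{|Q_\rho|}=0 .$$

Otherwise we could choose a subsequence and radii that satisfy (20) and violate (25).

We may assume $|C|<\infty$. Recall that $\sigma$ is continuous on $C$. Vitali's covering theorem provides finitely many disjoint balls with centers $p_i\in C$ and the following properties:

* They have total measure at most $|C|+1$ and cover $C$ up to measure $\delta$.
* On the intersection of the $i$th ball with $C$, we have $\operatorname{dist}(\sigma(p),\sigma(p_i))\le\delta$.
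* For each ball, the upper limit above is at most $\delta$.

It follows that

$$\limsup_{n\to\infty}\,|\{p\in C:\operatorname{dist}(\nu_n(p),\sigma(p))>2\delta\}|\le\delta\,(|C|+2).$$

As $\delta$ is arbitrary, the proof is complete. $\square$

We next show that the cell volume is a true limit, even if only the state sensitivities are wanted.

**Theorem 4.7.** *Let $d\ge2$, let the meshes be quasi-uniform, and let $S$ be injective on $M$. Let $C$ be a set of positive measure consisting of parameters of rank at least $1$. If $\partial_py_n\to\partial_py$ in measure on $C$, then*

$$\frac{\alpha_n+\mu_n}{h_n^{\,d}}\to\infty .$$

*If the parameters in $C$ have rank $d$, this condition is therefore necessary and sufficient for convergence of the sensitivities in measure on $C$.*

*Proof.* Suppose that $\varepsilon_n\le ch_n^d$ along a subsequence. By Lemma 4.2, $\nu_n\to\sigma$ and $\psi_n\to\psi$ in measure on $C$.

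Let $p_0\in C$ be a density point, and let $\varphi,\psi,\sigma$ now refer to $p_0$. By Theorem 3.4 and Lemma 4.1, we can let $\rho_n\to0$ so slowly that

$$h_n+\varepsilon_n\le\rho_n^2,\qquad\|\varphi_n(p_0)-\varphi\|_X\le\rho_n,$$

and

$$\nu_n(p_0+\rho_n\theta)\to\sigma,\qquad\psi_n(p_0+\rho_n\theta)\to\psi\qquad\text{in measure on }Q_1 .$$

Write $\tilde\Phi_n(\theta)=\Pi_n\varphi_n(p_0+\rho_n\theta)$. The $\psi_n$ are uniformly bounded by (3) and (4). Hence $|\tilde\Phi_n-\varphi|\le\Lambda\rho_n$ for some $\Lambda$, and

$$\Delta_n(\theta):=\|\psi_n(p_0+\rho_n\theta)-\psi\|_{C(B;\mathbb R^m)}\to0\quad\text{in }L_1(Q_1).$$

Choose an open ball $O\subset\Omega$ with $\sigma(O)>0$, a unit vector $e\in\mathbb R^m$, and $c_0>0$ such that $e\cdot\psi\ge3c_0$ on $O$. Let $\mathcal G_n$ be the set of $\theta\in Q_1$ such that $\Delta_n$ has mean at most $c_0$ on every segment in $Q_1$ that is parallel to $e$ and has $\theta$ as an endpoint. The one-dimensional maximal inequality gives $|Q_1\setminus\mathcal G_n|\to0$.

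For large $n$, $x\in O$, and $\theta,\theta'\in\mathcal G_n$ on a line parallel to $e$, we have

$$|\tilde\Phi_n(\theta,x)-\tilde\Phi_n(\theta',x)|\ge c_0\rho_n|\theta-\theta'| .$$

By (6), it follows that $\int_{\mathcal G_n}\bar w_n(\tilde\Phi_n(\theta,x))\,d\theta\le c/(R\rho_n)$. We integrate this over $O\cap\{|\varphi|\le2\Lambda\rho_n\}$ and use (5) on the rest of $O$. With (7), this gives

$$\int_{\mathcal G_n}\int_O\bar w_n(\tilde\Phi_n)\,dx\,d\theta\le\frac cR+c\,\frac{\varepsilon_n}{\rho_n}, \tag{26}$$

where $c$ does not depend on $R$.

If $w_n(\tilde\Phi_n(\theta))\ne0$ on a cell $T$, then this single cell has $\nu_n$-mass at least $|T|/(R^2\varepsilon_n)\ge c/R^2$. Since $\sigma$ has no atoms and $h_n\to0$, the set of $\theta$ for which such a cell exists has measure tending to zero. For all other $\theta$, the density of $\nu_n$ is $\bar w_n(\tilde\Phi_n)$. Fatou's lemma and (26) now give $|Q_1|\,\sigma(O)\le c/R$, which is false for large $R$.

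The last assertion follows from Theorem 4.6. $\square$

Table 1 collects the results.

| regime, with $\varepsilon=\alpha+\mu\to0$ | further hypotheses | sensitivities at regular parameters |
|---|---|---|
| $\varepsilon/h\to\infty$ | none | converge everywhere |
| $\varepsilon/h^r\to\infty$ | rank $\ge r$ | converge in measure |
| $\liminf\varepsilon/h^d<\infty$ | $d\ge2$, rank $\ge1$, quasi-uniform meshes, $S$ injective on $M$ | converge in measure on no set of positive measure |

Table 1: Convergence of the interior point sensitivities under mesh refinement.

**Remark 4.8.** Solving the discrete problem exactly, with $\mu=\alpha=0$, does not help. The discrete state is then the proximal point of $y_d$ for a polyhedral convex function, so its directional derivative is a projection onto a convex cone. Hence $\langle\delta y_d-\delta y_n,\delta y_n\rangle=0$ in every direction $\theta$. For the exact sensitivity, the same expression equals $\int(\theta\cdot\psi)^2d\sigma$. Convergence therefore fails at every regular parameter, in every direction that moves $\Gamma$.

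## 5 Examples

### 5.1 Sharpness for Every Rank

Let $2\le r\le d$. Write $x=(x',x'')\in\mathbb R^r\times\mathbb R^{d-r}$, and take $\Omega=(-2,2)^r\times(0,1)^{d-r}$ with uniform cubic meshes. Let $Y=L_2(\mathbb R^r)$ and

$$a_n(x)=a(x)=(1-\Delta)^{-N}\delta_{x'},$$

with $N$ so large that $k\in C^2$. Choose $\phi\in C_c^\infty(\mathbb R^r)$ equal to $1-|x'|^2$ on $[-3,3]^r$. For $p\in\mathbb R^r$ with $|p|<1$, set $f=0$ and

$$u(p)(x)=\operatorname{sign}\phi(x'-p),\qquad y_d(p)=Su(p)+(1-\Delta)^N\phi(\cdot-p).$$

Then $u(p)$ is optimal, with $\varphi(p)(x)=\phi(x'-p)$. On $\Omega$ we have $\psi=2(x'-p)$, so every parameter has rank $r$.

By (2), the discrete solutions do not depend on $x''$. They coincide with those of the same problem in dimension $r$, for which $S$ is injective on measures. By Theorems 4.6 and 4.7, the sensitivities converge in measure if and only if $\varepsilon_n/h_n^r\to\infty$.

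For $r=1$ there is an explicit example. Take $\Omega=(-2,2)\times(0,1)^{d-1}$ with uniform cubic meshes, and let $Y=\mathbb R$, $a_n=a=1$, $f=-x_1$, $y_d(p)=p$ for $|p|<1$, and $\alpha_n=0$. The exact solution has $\varphi=x_1+p/3$ and $y=2p/3$, so the rank is $1$.

With $t=p-y_n$, the discrete problem reads

$$y_n=h_n\sum_js_n(x_j+t),$$

where the $x_j$ are the midpoints of the grid intervals in the first coordinate. Let $L_n(t)=h_n\sum_js_n'(x_j+t)$. Then $\partial_py_n=L_n/(1+L_n)$ and $dp=(1+L_n)\,dt\ge dt$. Also, $t\to p/3$ uniformly. Convergence of $\partial_py_n$ in measure would therefore force $L_n\to2$ in measure near $t=0$.

Suppose $\mu_n/h_n\to\tau<\infty$ along a subsequence. Here $s_n(t)=s(t/\mu_n)$ with $s(t)=t/(1+\sqrt{1+t^2})$. If $\tau=0$, then $L_n\to0$ in measure by (5). If $\tau>0$, then on each grid interval the rescaled $L_n$ converges uniformly to the periodic function $\tau^{-1}\sum_{j\in\mathbb Z}s'((j+\cdot)/\tau)$. Since

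$$s'(t)=\frac2\pi\int_1^\infty\frac{\lambda^2-t^2}{(\lambda^2+t^2)^2}\,\frac{\sqrt{\lambda^2-1}}{\lambda}\,d\lambda=\frac2\pi\int_1^\infty\frac{d\lambda}{\lambda\sqrt{\lambda^2-1}\,(\lambda^2+t^2)}$$

is a positive mixture of Cauchy kernels, its Fourier transform is strictly positive. By Poisson summation, the periodic function is not constant. So $\mu_n/h_n\to\infty$ is necessary in this example.

### 5.2 An Elliptic Optimal Control Problem

Let $d\in\{2,3\}$, let $D\supset B$ be a bounded Lipschitz domain, and put $Y=L_2(D)$ and $f=0$. Let $y=Su$ solve

$$-\Delta y=1_\Omega u\ \text{ in }D,\qquad y=0\ \text{ on }\partial D .$$

Then $a(x)$ is the Green function with pole $x$, and $S$ is injective on $M$. Up to a smooth function on $B\times B$,

$$k(x,x')=\frac{|x-x'|^2\ln|x-x'|}{8\pi}\quad(d=2),\qquad k(x,x')=-\frac{|x-x'|}{8\pi}\quad(d=3).$$

Fix $d<q<\infty$. By interior regularity, $S^*:L_q(D)\to C^1(B)$ is bounded. Its range is dense, since it contains the restrictions of all functions in $C_c^\infty(D)$. Thus Assumption 2.1 holds whenever $y_d\in C^1(P;L_q(D))$.

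We may take $a_n=a$. If $D\subset\mathbb R^2$ is a convex polygon, we may also use linear finite elements on quasi-uniform triangulations with mesh size tending to zero. Two known facts give Assumption 2.2 in that case:

* For some $q_0\in(2,q]$, the operator $(-\Delta)^{-1}:L_s\to W^{2,s}$ is bounded for $1<s\le q_0$; see [7].
* The Ritz projections are uniformly bounded in $W^{1,s}$ for $2\le s\le\infty$; see [13].

By the Sobolev embeddings, the discrete solution operators then converge in operator norm from $L_{q_0}$ to $W^{1,\infty}$, and from $L_{q_0'}$ to $L_\infty$. The second convergence gives, by duality, $a_n\to a$ uniformly in $L_{q_0}$. The first then gives $k_n(\cdot,x')\to k(\cdot,x')$ in $X$, uniformly in $x'$, as well as $b_n\to b$.

Call $y_d\in L_q(D)$ *regular* if its switching function satisfies Definition 3.2. Every $\phi\in C_c^\infty(D)$ is the switching function for $y_d=S\operatorname{sign}\phi-\Delta\phi$. By the continuity argument in Theorem 3.4, the regular data with $\Gamma\subset\Omega$ therefore form a nonempty open set.

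**Corollary 5.1.** *In this setting, let the control meshes be quasi-uniform. Let $\mathbb P$ be any Gaussian measure on $L_q(D)$ with full support, and let $\mathcal D$ be a Borel set of regular desired states with $\mathbb P(\mathcal D)>0$. The following are equivalent.*

*(i) For every direction in $L_q(D)$, the state sensitivities with respect to $y_d$ converge in $\mathbb P$-probability on $\mathcal D$.*

*(ii) $(\alpha_n+\mu_n)/h_n^d\to\infty$.*

*Proof.* Let $(e_j)$ be an orthonormal basis of the Cameron–Martin space of $\mathbb P$. We use two standard facts [2]. The span of the $e_j$ is dense in $L_q(D)$. Moreover, for each $m$ we can write $y_d=w+\sum_{j\le m}p_je_j$, where $p$ is standard normal and independent of $w$.

Let $\mathcal D_m\subset\mathcal D$ consist of the data that have rank $d$ with respect to the directions $e_1,\dots,e_m$. These sets are relatively open and increase with $m$.

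For regular $y_d$, the functions $A^{-1}S^*e_j$ span a dense subspace of $C^1(B)$. So for large $m$, suitable linear combinations of $\psi_1,\dots,\psi_m$ are $C^1$-close to $1,x_1,\dots,x_d$. The map $x\mapsto(1,x)$ satisfies the condition of Definition 4.4 with $r=d$, and so does every $C^1$-close map. Hence $\bigcup_m\mathcal D_m=\mathcal D$.

Assume (ii). Apply Theorem 4.6 for each fixed $w$ and integrate over $w$. This gives $\nu_n\to\sigma$ in probability on each $\mathcal D_m$, and therefore on $\mathcal D$. Lemma 4.2(a) yields (i).

Now assume (i), and suppose that $\varepsilon_n\le ch_n^d$ along a subsequence. Choose $m$ with $\mathbb P(\mathcal D_m)>0$. Along a further subsequence, the sensitivities in the directions $e_1,\dots,e_m$ converge almost surely on $\mathcal D_m$. By Fubini's theorem, for some $w$ they converge on a set of parameters of rank $d$ and positive Lebesgue measure. This contradicts Theorem 4.7. $\square$

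### 5.3 An Exceptional Parameter

Convergence in measure in Theorem 4.6 cannot be replaced by convergence everywhere. In Section 5.2, take $a_n=a$ and $\Omega=(-1,1)^d$, and choose $y_d(p_0)$ such that $\varphi(p_0)=x_1$ on $B$. As in the proof of Corollary 5.1, choose finitely many parameter directions for which $p_0$ has rank $d$. Use uniform cubic meshes with $\{x_1=0\}$ as a grid plane, and let

$$h_n^d\ll\varepsilon_n\ll h_n/|\ln h_n| .$$

On every cell, $|\Pi_n\varphi|\ge ch_n$. By (5) and (9),

$$\|\varphi_n(p_0)-\varphi(p_0)\|_{C(B)}\le c\,\varepsilon_n|\ln h_n|=o(h_n).$$

Thus $|\Pi_n\varphi_n|\ge|\Pi_n\varphi|/2$, and (5) gives $\nu_n(\Omega)\le c\varepsilon_n/h_n\to0$. Consequently $\partial_py_n(p_0)\to0$, whereas $\partial_py(p_0)=S(\psi\sigma)\ne0$.

## A A Truncation Lemma

Lipschitz truncation by maximal functions is classical [1]. The fixed point argument needs a version for Banach space valued maps that depends continuously on the map.

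**Lemma A.1.** *Let $\kappa>0$. To every continuous $U:\mathbb R^m\to X$ supported in $Q_2$ one can assign a map $\mathcal TU:\mathbb R^m\to X$ such that the following hold.*

1. *The operator $\mathcal T$ is continuous in the supremum norm.*
2. *The map $\mathcal TU$ is $\kappa$-Lipschitz and takes values in the closed convex hull of $U(\mathbb R^m)$.*
3. *If $U$ is Lipschitz and almost everywhere differentiable, then*
$$|\{\mathcal TU\ne U\}|\le\frac c\kappa\int_{\mathbb R^m}\|\nabla U\|\,d\theta,$$
*where $c$ depends only on $m$.*

*Proof.* In this proof, constants depend only on $m$. Let $U_{\vartheta,t}$ be the mean of $U$ over the ball $\vartheta+Q_t$, and let $\omega(\vartheta,t)$ be the mean of $\|U-U_{\vartheta,t}\|$ over that ball. Fix a smooth probability density $\gamma$ supported in $Q_1$. For $\kappa'>0$ to be chosen, define

$$\varrho(\theta)=\sup_{\vartheta\in\mathbb R^m,\ t>0}\Big(\min\Big\{t,\ \frac{2\omega(\vartheta,t)}{\kappa'}-t\Big\}-|\vartheta-\theta|\Big)_+$$

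and

$$\mathcal TU(\theta)=\int U\big(\theta+\varrho(\theta)\vartheta\big)\,\gamma(\vartheta)\,d\vartheta .$$

The function $\varrho$ is bounded and $1$-Lipschitz. If $U$ is replaced by $U'$, then $\varrho$ changes by at most $4\|U-U'\|_\infty/\kappa'$. Since $U$ is uniformly continuous, the first claim follows. The statement about the convex hull is immediate.

Taking $\vartheta=\theta$ in the definition of $\varrho$ shows that $\omega(\theta,t)\le\kappa't$ for all positive $t\ge\varrho(\theta)$. Summation over dyadic radii gives

$$\|\mathcal TU(\theta)-U_{\theta,t}\|\le c\kappa't\quad\text{for all such }t. \tag{27}$$

Let $t=|\theta-\theta'|>0$. Suppose first that $\varrho(\theta)\le2t$. Then $\varrho(\theta')\le3t$, and $\|U_{\theta',3t}-U_{\theta,4t}\|\le c\,\omega(\theta,4t)$. Together with (27), this gives $\|\mathcal TU(\theta)-\mathcal TU(\theta')\|\le c\kappa't$.

Suppose next that $\varrho:=\varrho(\theta)>2t$. The averaging kernels at $\theta$ and $\theta'$ both have integral one and are supported in $\theta+Q_{2\varrho}$. They differ pointwise by at most $ct\varrho^{-m-1}$. Therefore

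$$\|\mathcal TU(\theta)-\mathcal TU(\theta')\|\le c\,\frac t\varrho\,\omega(\theta,2\varrho)\le c\kappa't .$$

The choice $\kappa'=\kappa/c$ proves the second claim.

Finally, $\mathcal TU(\theta)\ne U(\theta)$ implies $\varrho(\theta)>0$. Then $\theta$ lies in a ball $\vartheta+Q_t$ with $\omega(\vartheta,t)>\kappa't/2$. By Poincaré's inequality, the mean of $\|\nabla U\|$ over this ball is at least $c\kappa'$. The weak type $(1,1)$ inequality for the uncentered maximal function gives the third claim. $\square$
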